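\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{maintheorem}{Main Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\wref}{w_{\mathrm{ref}}}
\DeclareMathOperator{\lct}{lct}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title{Dimension-Free Generalization Bounds from the\\ Local Real Log Canonical Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local real log canonical threshold (local RLCT), or local learning coefficient, is widely used to measure the complexity of a trained model. Its known guarantees, however, concern posterior averages or a small neighborhood of a true parameter. We study whether the local RLCT $\lambda$ of the \emph{training} error certifies generalization by itself, and obtain three results.
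(I) For a bounded loss that is a polynomial of degree $D$ in the parameters, with high probability every local minimizer of the training error has generalization gap $O(\log D\sqrt{(D\lambda+1)/n})$. The constant does not depend on the number of parameters, the weights, the distribution or the algorithm.
(II) For analytic models, we prove a finite-sample bound of order $\lambda\log n/n$ for deterministic predictors, with an explicit remainder.
(III) The first bound is optimal up to the factor $\log D$, and it is false with the Hessian rank in place of $\lambda$. Some dependence on the model is unavoidable: tanh and GELU networks of depth $O(\log n)$ can memorize random labels with $\lambda\le43$.
\end{abstract}

\noindent\textbf{Keywords:} singular learning theory, local learning coefficient, overparameterization, generalization bound, Bergman kernel

\section{Introduction}

\subsection{Background}

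A model with more parameters than samples usually has many minimizers of the training error, and only some of them generalize. One would like to recognize the good ones from the shape of the training error around them. Flatness was proposed for this purpose \cite{HS}, but measures based on Hessian eigenvalues change under reparameterization \cite{Dinh}.

Singular learning theory supplies an invariant candidate. In Bayesian inference, the \emph{real log canonical threshold} (RLCT) $\lambda$ takes the place of half the number of parameters, and the expected excess error is $\lambda/n+o(1/n)$ \cite{Wat}. Lau et al.\ \cite{Lau} proposed its local version as a complexity measure for individual trained networks.

Muta and Imaizumi \cite{MI} observed that this use of the local RLCT lacks a generalization guarantee, and took a first step toward one. Through the Hessian rank, they bounded the generalization gap on a small ball around a fixed minimizer of the population error. That bound applies once the learned parameter is known to be close to a true one. It leaves open whether \emph{a learned parameter generalizes because its own local RLCT is small}.

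\subsection{Our Study}

We answer this question. Write $R$ for the generalization error, $R_S$ for the empirical error on $n$ samples, and $\lambda_S(w)$ for the local RLCT of $R_S$ at a local minimizer $w$.

\begin{itemize}
\item \textit{A bound at every local minimizer (Main Theorem~\ref{mt:poly}).} If the loss is bounded and is a polynomial of degree $D$ in $w$, then with probability at least $1-\delta$ all local minimizers of $R_S$ satisfy
\[
|R(w)-R_S(w)|\le C\log(2D)\sqrt{\frac{D\lambda_S(w)+\log(2/\delta)}{n}}
\]
with a universal constant $C$. No realizability or variance condition is needed.

\item \textit{A fast rate for analytic models (Main Theorem~\ref{mt:analytic}).} For models such as tanh and GELU networks, we obtain a finite-sample, non-Bayesian counterpart of the $\lambda/n$ law. The remainder is a scaled distance from a reference point, such as the initialization.

\item \textit{Limits of the local RLCT (Main Theorem~\ref{mt:lower}).} The rate $\sqrt{D\lambda/n}$ is attained at minimizers whose Hessian is zero. For deep networks, no nontrivial bound in terms of $\lambda_S$ and $n$ alone is possible.
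\end{itemize}

The difficulty is that the local RLCT describes only an infinitesimal neighborhood of a point, while generalization depends on how many different solutions the whole model offers. Both upper bounds connect the two by passing to complex parameters. For polynomial losses, a small threshold forces a complex critical set of small codimension. We show that on such a set the gradients of the individual samples are unlikely to cancel unless they have low rank. For analytic models, a convexity property of Bergman kernels turns the threshold into an inequality that holds at every scale with an explicit constant.

\subsection{Related Works}

(i) \textit{Generalization bounds using singularities.} The results of \cite{Wat} are asymptotic for a fixed model. Wang and Yang \cite{WY} prove a finite-sample bound of order $(\lambda\log n+C_0)/n$ for the average risk of a Gibbs posterior. There, $\lambda$ is the population RLCT and $C_0$ is a model-dependent constant from the expansion of a Laplace integral. The bound of \cite{MI} also uses the population RLCT, and it contains a term depending on the radius of the ball that does not decay with $n$. Our bounds use the threshold computed from the training data, and hold for all learned parameters at once.

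(ii) \textit{Dimension and flatness.} For polynomial models, parameter counting gives a gap of order $\sqrt{d\log D/n}$ \cite{GJ}. Yoshida, Ishikawa and Imaizumi \cite{YII} show that almost every interpolator of a noiseless analytic teacher is exact once $n$ exceeds the codimension of the true parameter set. A singular interpolator may lie in the null set that such a statement excludes. The idea that a random low-dimensional subspace meets a solution set of small codimension appears in \cite{Li}, and we use its complex version. PAC-Bayes bounds for deterministic networks \cite{NBS} require parameter noise to change the output by less than a margin. Main Theorem~\ref{mt:analytic} lets the output change by any amount $B$, at a cost proportional to $\log B$.

(iii) \textit{Complex geometry.} Lemma~\ref{lem:codim} is a short consequence of an inequality of de Fernex, Ein and Musta\c t\u a \cite{dFEM}, who prove a related bound for homogeneous ideals in \cite{dFEM2}. Lemma~\ref{lem:sublevel} is a weighted form of the sublevel volume estimates of Guan and Zhou \cite{GZ}, and its proof follows the method of Berndtsson and Lempert \cite{BL}. We are not aware of an earlier use of these estimates for generalization bounds.

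\subsection{Notation}

$C$ denotes a universal constant that may change between occurrences, and $\|\cdot\|$ is the Euclidean norm. For a polynomial map $g$ on $\C^d$, let $Z(g)$ be its complex zero set. For $w\in Z(g)$, let $\codim_wZ(g)$ be the least codimension of an irreducible component through $w$. We abbreviate plurisubharmonic to psh. The probability measure on $\C^d$ with density proportional to $e^{-\|u\|^2/\sigma^2}$ is denoted by $\gamma_\sigma$. The standard results (F1)--(F7) that we use are stated in Appendix~\ref{app:facts}.

\section{Preliminaries}

\subsection{Setup: Learning from Data}

Let $W\subset\R^d$ be open, and let $\ell(z,w)$ be a measurable loss. The dataset $S=(Z_1,\dots,Z_n)$ consists of independent copies of $Z=(X,Y)\sim P$, and $P_n$ is its empirical measure. We write $Ph$ and $P_nh$ for integrals, and put
\[
R(w)=P\ell(\cdot,w),\qquad R_S(w)=P_n\ell(\cdot,w).
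\]
We consider two settings.

\begin{assumption}[Polynomial loss]\label{as:poly}
For every $z$, the function $\ell(z,\cdot)$ is a polynomial of degree at most $D$, where $D\ge2$, and it takes values in $[0,1]$ on $W$.
\end{assumption}

After rescaling, this covers the squared loss on bounded domains for reduced-rank regression, deep linear networks, tensor models and networks with polynomial activations.

\begin{assumption}[Analytic model]\label{as:analytic}
The loss is $\ell((x,y),w)=L(y,\phi_w(x))$, where $\phi_w(x)\in\R^m$ and $L(y,\cdot):\R^m\to[0,1]$ is $1$-Lipschitz. There are $\sigma>0$, $B\ge1$ and a bounded convex open set $\mathcal K\subset\C^d$, invariant under multiplication by unit complex numbers, with $\gamma_\sigma(\mathcal K)\ge1/2$. For every $x$, the map $w\mapsto\phi_w(x)$ extends holomorphically to $W+\mathcal K$. The extension is jointly measurable and satisfies $\|\phi_u(x)\|<B$.
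\end{assumption}

Thus $\sigma$ is a level of complex parameter noise under which the model stays finite. Section~\ref{sec:tanh} computes $\sigma$ and $B$ in an example.

\subsection{Local Real Log Canonical Threshold (Local RLCT)}

\begin{definition}
Let $K\ge0$ be continuous near $w\in\R^d$, with $K(w)=0$. The local RLCT $\lambda(K,w)$ is the supremum of all $a>0$ such that $K^{-a}$ is integrable near $w$. It is $0$ if there is no such $a$.
\end{definition}

For analytic $K\not\equiv0$ this agrees with the definition by the largest pole of the zeta function \cite{Wat,MI}. Two properties are immediate.
\begin{itemize}
\item[(P1)] If $K_1=O(K_2)$ near $w$, then $\lambda(K_1,w)\le\lambda(K_2,w)$.
\item[(P2)] If $K=O(\tau^\beta)$ on boxes of volume $\asymp\tau^\alpha$ that shrink to $w$ as $\tau\to0$, then $\lambda(K,w)\le\alpha/\beta$.
\end{itemize}
We also need the complex threshold. For a holomorphic map $g$ with $g(w)=0$, let $\lct_w(g)$ be the supremum of all $a>0$ such that $\|g\|^{-2a}$ is integrable near $w$ in $\C^d$. It is $0$ if $g\equiv0$.

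\subsection{Our Interest: Thresholds Computed from the Training Data}

At a local minimizer $w\in W$ of $R_S$, we define
\[
\lambda_S(w)=\lambda\bigl(R_S-R_S(w),\,w\bigr).
\]
At an arbitrary $w\in W$, we define
\[
\mu_S(w)=\lambda\Bigl(u\mapsto\sum_{i=1}^n\|\phi_u(X_i)-\phi_w(X_i)\|^2,\ w\Bigr).
\]
The second quantity is the local RLCT of the squared error when the labels are replaced by the predictions at $w$. Neither quantity refers to $P$ or to a true parameter.

\section{Main Results}

\subsection{Generalization Bound at Every Local Minimizer}

\begin{maintheorem}[Polynomial losses]\label{mt:poly}
Under Assumption~\ref{as:poly}, for every $P$, $n$ and $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. Every local minimizer $w\in W$ of $R_S$ satisfies
\[
|R(w)-R_S(w)|\le C\log(2D)\sqrt{\frac{D\lambda_S(w)+\log(2/\delta)}{n}}.
\]
\end{maintheorem}

The bound is uniform over local minimizers, so it applies to any algorithm that returns one. The number of parameters does not appear, even inside a logarithm.

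\paragraph{Proof Outline}
We use three lemmas. The first two are proved in Appendix~\ref{app:proofs}.

\begin{lemma}[Threshold and codimension]\label{lem:codim}
Let $w\in\R^d$.
\begin{itemize}
\item[(a)] If $g$ is a real polynomial map of degree at most $D$ and $g(w)=0$, then $\codim_wZ(g)\le2D\lambda(\|g\|^2,w)$.
\item[(b)] If a real polynomial $F$ of degree at most $D$ has a local minimum at $w$, then $\codim_wZ(\nabla F)\le2(D-1)\lambda(F-F(w),w)$.
\end{itemize}
\end{lemma}

The empirical error is constant on each component of its critical set, but the losses of individual samples need not be. The next lemma limits the cancellation between them. For constant vectors it corresponds to Odlyzko's observation that a subspace of codimension $r$ contains at most $2^{n-r}$ sign vectors \cite{Odl}.

\begin{lemma}[Cancellation lemma]\label{lem:cancel}
Let $b_0,\dots,b_n:\C^s\to\C^d$ be polynomial maps of degree at most $D$, and let $1\le s<r$ be integers. The fraction of $\xi\in\{\pm1\}^n$ for which some $u\in\C^s$ satisfies
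\[
b_0(u)+\sum_{i=1}^n\xi_ib_i(u)=0,\qquad \rank\bigl(b_1(u),\dots,b_n(u)\bigr)\ge r
\]
is at most $2^{-r}(2erD/s)^{2s}$.
\end{lemma}

\begin{lemma}[Generic slice]\label{lem:slice}
Consider finitely many irreducible varieties in $\C^d$ of codimension at most $s$, and a nonempty Zariski-open subset of each. Then the image of some affine map $\C^s\to\C^d$ meets all these subsets.
\end{lemma}

\begin{proof}
We may assume $s\le d$. The projective closure of such a variety $V$ meets every $s$-plane in dimension at least $\dim V+s-d\ge0$. A general $s$-plane meets the complement of the chosen subset in this closure in smaller dimension, or not at all.
\end{proof}

\begin{proof}[Proof of Main Theorem~\ref{mt:poly}]
For an integer $s\ge1$, let $\varepsilon_s=C_0\log(2D)\sqrt{s/n}$, where $C_0$ is a large universal constant. Let $\mathcal E_s$ be the event that some $w\in W\cap Z(\nabla R_S)$ satisfies
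\[
\codim_wZ(\nabla R_S)\le s,\qquad |R(w)-R_S(w)|>\varepsilon_s.
\]
By semicontinuity of fiber dimension, this event says that the coefficients of $R_S$ lie in a $\sigma$-compact set, so it is measurable. We claim that
\begin{equation}\label{eq:claim}
\mathbb P(\mathcal E_s)\le4e^{-s}.
\end{equation}
Given \eqref{eq:claim}, with probability at least $1-\delta$ no $\mathcal E_s$ with $s\ge s_0=\lceil\log(7/\delta)\rceil$ occurs. For a local minimizer $w$, take $s=\max\{s_0,\codim_wZ(\nabla R_S)\}$. Lemma~\ref{lem:codim}(b) then gives the theorem.

\emph{Step 1: symmetrization.} Let $S'$ be an independent copy of $S$. Since $n\varepsilon_s^2\ge2$, Chebyshev's inequality gives $|R_{S'}(w)-R(w)|\le\varepsilon_s/2$ with probability at least $1/2$ for each fixed $w$. Hence $\mathbb P(\mathcal E_s)$ is at most twice the probability of the same event with its last condition replaced by $|R_{S'}(w)-R_S(w)|>\varepsilon_s/2$.

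Fix the pairs $(z_i,z_i')$, and let $\xi$ be uniform on $\{\pm1\}^n$. Put $z_i$ in $S$ and $z_i'$ in $S'$ if $\xi_i=1$, and exchange them otherwise. Define
\[
g_0=\tfrac12\sum_{i=1}^n\bigl(\ell(z_i,\cdot)+\ell(z_i',\cdot)\bigr),\qquad
g_i=\tfrac12\bigl(\ell(z_i,\cdot)-\ell(z_i',\cdot)\bigr),\qquad G=(g_1,\dots,g_n).
\]
Then $nR_S=F_\xi:=g_0+\langle\xi,G\rangle$ and $n(R_S-R_{S'})=2\langle\xi,G\rangle$.

Call $\xi$ \emph{bad} if there are an irreducible component $V_\xi$ of $Z(\nabla F_\xi)$ of codimension at most $s$ and a point $w_\xi\in W\cap V_\xi$ with
\begin{equation}\label{eq:bad}
|\langle\xi,G(w_\xi)\rangle|>n\varepsilon_s/4.
\end{equation}
Choose one such pair for each bad $\xi$. It suffices to show that the fraction of bad vectors is at most $2e^{-s}$. Take an integer $r$ with $s<r\le Cs\log(2D)$ and $2^{-r}(2erD/s)^{2s}\le e^{-s}$.

\emph{Step 2: high rank.} Consider the bad $\xi$ for which $\nabla g_1,\dots,\nabla g_n$ have rank at least $r$ somewhere on $V_\xi$. This then holds on a nonempty Zariski-open subset of $V_\xi$. By Lemma~\ref{lem:slice}, the image of a single affine map $A:\C^s\to\C^d$ meets all these subsets. Lemma~\ref{lem:cancel}, applied to $b_i=(\nabla g_i)\circ A$, shows that these $\xi$ form a fraction at most $e^{-s}$.

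\emph{Step 3: low rank.} For each remaining bad $\xi$, the differential of $G$ has rank less than $r$ throughout $V_\xi$. Thus $\dim G(V_\xi)<r$. By the fiber dimension theorem, the complex fiber $G^{-1}(G(w_\xi))$ has a component of codimension at most $k=s+r$.

By Lemma~\ref{lem:slice}, the image of a single affine map $A':\C^k\to\C^d$ meets all these fibers. Let $T$ be the set of the corresponding vectors $G(w_\xi)$. It depends only on the fixed pairs, and
\[
T\subset[-\tfrac12,\tfrac12]^n\cap(\re G\circ A')(\C^k).
\]
The map $\re G\circ A'$ is a polynomial of degree at most $D$ in $2k$ real variables. By (F5) and the bounded differences inequality, all but a fraction $e^{-s}$ of sign vectors satisfy
\[
\max_{t\in T}|\langle\xi,t\rangle|\le C\sqrt{nk\log(2D)}+\sqrt{ns}\le n\varepsilon_s/4,
\]
provided $C_0$ is large enough. By \eqref{eq:bad}, the vectors considered in this step violate this inequality. They therefore form a fraction at most $e^{-s}$, which proves \eqref{eq:claim}.
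\end{proof}

\subsection{Fast Rate for Analytic Models}

Fix a reference point $\wref\in\R^d$ and a measurable comparison loss $\ell^\star$ with values in $[0,1]$. Both must be independent of the data. Put $h_w=\ell(\cdot,w)-\ell^\star$.

\begin{maintheorem}[Analytic models]\label{mt:analytic}
Under Assumption~\ref{as:analytic}, fix $\theta\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $w\in W$ satisfies
\[
Ph_w\le P_nh_w+\theta Ph_w^2+\frac{C}{\theta}\,\Delta_S(w),
\]
where
\[
\Delta_S(w)=\frac1n\left\{\mu_S(w)\log(2Bn)+\frac{\|w-\wref\|^2}{\sigma^2}+\log\frac2\delta\right\}.
\]
\end{maintheorem}

Taking $\ell^\star=0$ and $\theta=1/2$ gives $R(w)\le2R_S(w)+C\Delta_S(w)$. If $\ell^\star$ is the optimal loss and $Ph_w^2\le\beta Ph_w$ for all $w$ and some $\beta\ge1$, then $\theta=1/(2\beta)$ gives the excess error bound $Ph_w\le2P_nh_w+C\beta\Delta_S(w)$. The size of the model enters only through the displayed quantities.

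For the squared loss, $\mu_S(w)=\lambda_S(w)$ at every interpolator by definition. The next result, proved in Appendix~\ref{app:proofs}, allows $\mu_S$ to be replaced by $\lambda_S$ at noisy local minimizers as well. It covers the squared loss, and the cross-entropy loss with continuously distributed soft labels.

\begin{proposition}\label{prop:compare}
Suppose that on $W$ the loss has the form
$\ell((x,y),w)=\Psi(\phi_w(x))-a\langle y,\phi_w(x)\rangle+\chi(y)$,
where $a>0$ and both $\Psi$ and $w\mapsto\phi_w(x)$ are continuous. Suppose also that $Y$ has a conditional density on $\R^m$ given $X$. Then, almost surely, $\mu_S(w)\le\lambda_S(w)$ at every local minimizer $w\in W$ of $R_S$.
\end{proposition}

\paragraph{Proof Outline}
Let $\pi$ be the translate of $\gamma_\sigma$ centered at $\wref$. The proof rests on the following inequality, proved in Appendix~\ref{app:proofs}.

\begin{lemma}[Sublevel inequality]\label{lem:sublevel}
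Let $g$ be a holomorphic map from $w+\mathcal K$ to a finite-dimensional complex space with norm $|\cdot|$. Suppose that $g(w)=0$ and $|g|<1$. Then, for every bounded psh function $\varphi$ on $w+\mathcal K$ and every $\varepsilon\in(0,1]$,
\[
\int_{\{|g|<\varepsilon\}}e^{\varphi}\,d\pi\ \ge\ \tfrac12\,\varepsilon^{2\lct_w(g)}\,e^{-\|w-\wref\|^2/\sigma^2}\,e^{\varphi(w)}.
\]
\end{lemma}

With $\varphi=0$, the lemma says that the complex parameters imitating $w$ on the training inputs have large prior mass. A PAC-Bayes argument \cite{Cat} then shows that they generalize on average. A second choice of $\varphi$ shows that they also imitate $w$ on new inputs.

\begin{proof}[Proof of Main Theorem~\ref{mt:analytic}]
Let $U=W+\mathcal K$, $\Lambda=\log(2Bn)$ and $\eta=1/(4Bn^2)$. For $u,v\in U$, define
\[
\rho(u,v)=\frac1{2\Lambda}\,\E\log^+\frac{\|\phi_u(X)-\phi_v(X)\|}{2\eta}.
\]
This function is bounded, continuous and psh in $u$. The logarithm is at most $2\Lambda$, and it is at least $\Lambda$ when the norm exceeds $1/n$. Hence
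\begin{equation}\label{eq:rho}
\tfrac12P\bigl(\|\phi_u-\phi_v\|>1/n\bigr)\le\rho(u,v)\le P\bigl(\|\phi_u-\phi_v\|>2\eta\bigr).
\end{equation}
For $v\in U$, put $h_v(x,y)=L(y,\re\phi_v(x))-\ell^\star(x,y)$ and $\Gamma(v)=Ph_v-P_nh_v-\theta Ph_v^2$. Consider
\begin{align*}
I_1&=\int_U\int_U\mathbf 1\Bigl\{\max_i\|\phi_u(X_i)-\phi_v(X_i)\|\le2\eta\Bigr\}\,e^{n\rho(u,v)}\,d\pi(u)\,d\pi(v),\\
I_2&=\int_Ue^{n\theta\Gamma(v)}\,d\pi(v).
\end{align*}
By \eqref{eq:rho} and $(1-q)^ne^{nq}\le1$, we have $\E I_1\le1$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we also have $\E I_2\le1$. Thus $I_1,I_2\le2/\delta$ with probability at least $1-\delta$. We work on this event.

Fix $w\in W$, and let
\[
\Omega=\Bigl\{u\in w+\mathcal K:\ \max_i\|\phi_u(X_i)-\phi_w(X_i)\|<\eta\Bigr\}.
\]
Apply Lemma~\ref{lem:sublevel} to $g(u)=(\phi_u(X_i)-\phi_w(X_i))_{i\le n}/(2B)$, with the maximum norm over $i$ and $\varepsilon=\eta/(2B)\ge e^{-3\Lambda}$. By (F1), $\lct_w(g)\le2\mu_S(w)$. So every bounded psh $\varphi$ satisfies
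\begin{equation}\label{eq:submean}
\int_\Omega e^\varphi\,d\pi\ge e^{\varphi(w)-\kappa},\qquad
\kappa=12\Lambda\mu_S(w)+\frac{\|w-\wref\|^2}{\sigma^2}+\log2.
\end{equation}
In particular, $\pi(\Omega)\ge e^{-\kappa}$. The indicator in $I_1$ equals one on $\Omega\times\Omega$. Using \eqref{eq:submean} with $\varphi=n\rho(\cdot,v)$, we get
\[
\frac2\delta\ge I_1\ge e^{-\kappa}\int_\Omega e^{n\rho(w,v)}\,d\pi(v).
\]
Let $Q=\pi(\cdot\mid\Omega)$. Jensen's inequality, applied to this bound and to $I_2\le2/\delta$, gives
\[
n\,\E_{v\sim Q}\,\rho(w,v)\le2\kappa+\log\frac2\delta,\qquad
n\theta\,\E_{v\sim Q}\,\Gamma(v)\le\kappa+\log\frac2\delta.
\]
For $v\in\Omega$, we have $P_n|h_w-h_v|\le1/n$, and \eqref{eq:rho} gives $P|h_w-h_v|\le1/n+2\rho(w,v)$. Since $|h_w^2-h_v^2|\le2|h_w-h_v|$, it follows that
\[
\Gamma(w)\le\Gamma(v)+\frac4n+6\rho(w,v).
\]
Averaging over $v\sim Q$ yields $\Gamma(w)\le C\Delta_S(w)/\theta$.
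\end{proof}

\subsection{Lower Bounds}

\begin{maintheorem}[Limits of the local RLCT]\label{mt:lower}\leavevmode
\begin{itemize}
\item[(i)] Let $q\ge4$ be even and $1\le d\le n$. Put $D=2q-1$ and $\lambda=d/q$. There are a distribution, a loss satisfying Assumption~\ref{as:poly} and a global minimizer $\hat w$ of $R_S$ such that
\[
\lambda_S(\hat w)\le\lambda,\qquad\nabla^2R_S(\hat w)=0,\qquad
\E\bigl[R(\hat w)-R_S(\hat w)\bigr]\ge\frac16\sqrt{\frac{D\lambda}{n}}.
\]
\item[(ii)] Let the activation $\psi:\R\to\R$ be analytic and not a polynomial, and let $k=\lceil\log_2(6n+4)\rceil$. Consider the fully connected network with scalar input, $2k+2$ hidden layers of widths $n,4,\dots,4$, and an affine scalar output. All weights and biases are trainable, and the loss is the squared loss. For any distinct inputs $x_1,\dots,x_n$ and any labels in $\{\pm1\}$, there is a parameter $\hat w$ with
\[
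R_S(\hat w)=0,\qquad\lambda_S(\hat w)\le43.
\]
In particular, if $X$ is uniform on $[0,1]$ and $Y$ is an independent uniform sign, then the generalization gap of $\hat w$ is at least $1$ almost surely.
\end{itemize}
\end{maintheorem}

Part (i) shows that Main Theorem~\ref{mt:poly} is optimal up to the factor $\log(2D)$. With $q=4$ and $d=n$, it gives a loss of degree $7$ with Hessian rank zero and a constant gap. The Hessian rank is at most $2\lambda_S$ \cite{MI}, but it cannot replace $\lambda_S$. Part (ii) shows that the factor $D$ and the model-dependent terms of $\Delta_S$ reflect a real obstruction, which occurs in ordinary architectures.

\begin{proof}
(i) Let $(X,Y)$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$, and define
\[
p(t)=\frac{\int_0^t(1-u^2)^{q-1}du}{\int_0^1(1-u^2)^{q-1}du},\qquad
\ell((j,y),w)=\frac{1-y\,p(w_j)}2.
\]
The polynomial $p$ has degree $D$, and $1\mp p(t)\asymp(t\mp1)^q$ near $t=\pm1$. Since $q$ is even, $|p|\le1$ on an open interval $J\supset[-1,1]$. Take $W=J^d$.

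Let $T_j=\sum_iY_i\mathbf 1\{X_i=j\}$. Then $R\equiv1/2$ and $R_S(w)=1/2-\sum_jT_jp(w_j)/(2n)$. A global minimizer is $\hat w_j=\operatorname{sign}T_j$, where $\operatorname{sign}0=1$. Near it, $R_S(w)-R_S(\hat w)=O(\|w-\hat w\|^q)$. So the Hessian vanishes, and (P2) gives $\lambda_S(\hat w)\le d/q$.

We have $\E T_j^2=n/d$ and $\E T_j^4\le4(n/d)^2$. H\"older's inequality gives $\E|T_j|\ge\frac12\sqrt{n/d}$. The expected gap is therefore at least $\frac14\sqrt{d/n}$, and $d\ge D\lambda/2$.

(ii) We first note an interpolation property. Suppose that a linear combination of point values and first derivatives annihilates every function $t\mapsto\psi(bt+c)$. Differentiating in $b$ at $b=0$ shows that it annihilates every monomial, because no derivative of $\psi$ vanishes identically. The combination is thus trivial. Hence any $N$ distinct conditions of this kind can be met with $N$ units.

Choose a width-$n$ network $f$ with $f(x_i)=y_i$. Choose also $a,b,c\in\R^4$ such that $p(t)=\langle a,\psi(bt+c)\rangle$ satisfies $p(\pm1)=\pm1$ and $p'(\pm1)=0$. Here $\psi$ acts coordinatewise.

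Define $\hat w$ as follows. The preactivation of the second hidden layer is $s_0=bf(x)+c$. Each of the next $2k$ layers applies $T(s)=b\langle a,\psi(s)\rangle+c$, and the output is $\langle a,\psi(s_{2k})\rangle$. The points $s^\pm=c\pm b$ are fixed by $T$, so $R_S(\hat w)=0$. Moreover,
\[
T(T(s))=b\,p\bigl(\langle a,\psi(s)\rangle\bigr)+c
\]
has zero derivative at $s^\pm$.

Now perturb all parameters. Move the $6n+4\le2^k$ parameters that determine $s_0$ by at most $\tau$. For $j=1,\dots,k$, move the $40$ parameters between $s_{2j-2}$ and $s_{2j}$ by at most $\tau^{2^j}$. Move the $5$ output parameters by at most $\tau^{2^k}$.

Let $e_j$ be the largest change of $s_{2j}$ over the training inputs. Then $e_0=O(\tau)$ and $e_j=O(e_{j-1}^2+\tau^{2^j})$, so $e_j=O(\tau^{2^j})$. Hence $R_S=O(\tau^{2^{k+1}})$ on this box. Its volume is of order $\tau^\alpha$ with
\[
\alpha\le2^k+40\cdot2^{k+1}+5\cdot2^k=43\cdot2^{k+1}.
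\]
By (P2), $\lambda_S(\hat w)\le43$. For independent uniform labels, $R(w)=1+\E\phi_w(X)^2\ge1$.
\end{proof}

\section{Application}

\subsection{Generalization Error Analysis for Polynomial Networks}

For interpolators, the method of Main Theorem~\ref{mt:poly} gives a fast rate. It needs no boundedness, and it controls the probability of any error at all.

\begin{theorem}\label{thm:interp}
Let $\phi_w(x)\in\R$ be a polynomial of degree at most $D$ in $w\in\R^d$, and use the squared loss. With probability at least $1-\delta$, every $w\in\R^d$ with $R_S(w)=0$ satisfies
\[
P\bigl(\phi_w(X)\ne Y\bigr)\le C\,\frac{D\lambda_S(w)\log(2nD)+\log(2/\delta)}n.
\]
\end{theorem}

\begin{proof}
Let $V_S$ be the complex solution set of the equations $\phi_u(X_i)=Y_i$. By Lemma~\ref{lem:codim}(a), $\codim_wV_S\le2D\lambda_S(w)$. For an integer $s\ge0$, put
\[
\varepsilon_s=\frac2n\log_2\frac{2^{s+4}(2nD+1)^s}{\delta}.
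\]
Let $\mathcal E_s$ be the event that some real $w\in V_S$ has $\codim_wV_S\le s$ and error probability greater than $\varepsilon_s$. Since $n\varepsilon_s\ge8$, such a $w$ errs on at least $n\varepsilon_s/2$ points of an independent sample $S'$ with probability at least $1/2$.

Fix the $n$ pairs and exchange them by signs $\xi$, as before. Call $\xi$ bad if some point on a component $V_\xi$ of $V_S$ of codimension at most $s$ errs on at least $n\varepsilon_s/2$ points of $S'$. The same then holds on a nonempty Zariski-open subset of $V_\xi$. By Lemma~\ref{lem:slice}, one affine image of $\C^s$ meets all these subsets.

By (F5), the parameters in this image produce at most $(2nD+1)^s$ different error sets among the $2n$ points. A fixed error set of size at least $n\varepsilon_s/2$ lies entirely in $S'$ for a fraction at most $2^{-n\varepsilon_s/2}$ of the signs. Therefore
\[
\mathbb P(\mathcal E_s)\le2(2nD+1)^s2^{-n\varepsilon_s/2}=2^{-s-3}\delta.
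\]
Summing over $s$ completes the proof.
\end{proof}

For example, let $\phi_w(x)=\sum_{j=1}^Ha_j\langle b_j,x\rangle^p$ with $x\in\R^N$, so that $d=H(N+1)$ and $D=p+1$. Suppose that $Y=\phi_{w_0}(X)$ and that only $r$ output weights of $w_0$ are nonzero. Fixing all $a_j$ and the $r$ active vectors $b_j$ fixes the function, so (P1) gives
\begin{equation}\label{eq:teacher}
2\mu_S(w_0)\le H+rN.
\end{equation}
Here $\mu_S(w_0)=\lambda_S(w_0)$. Thus \emph{every} interpolator whose local RLCT is at most that of the teacher generalizes once $n\gg p(H+rN)\log(np)$. Parameter counting would require $n\gg HN$.

\subsection{Generalization Error Analysis for Tanh Networks}\label{sec:tanh}

Let $\phi_w(x)=\sum_{j=1}^Ha_j\tanh\langle b_j,x\rangle$, where $x\in\R^N$, $\|x\|\le1$ and $W=\{\|w\|<M\}$. Let $\mathcal K$ be the product of $H$ balls of radius $3/4$ in $\C^{N+1}$, one for each unit.

By a Chernoff bound, $\gamma_\sigma(\C^d\setminus\mathcal K)\le H2^{N+1}e^{-1/(4\sigma^2)}$. Also, $|\tanh\zeta|\le1$ when $|\operatorname{Im}\zeta|\le3/4$. So the conditions on the model in Assumption~\ref{as:analytic} hold with
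\[
\sigma^{-2}=4\log(2^{N+2}H),\qquad B=M\sqrt H+H.
\]
Assume that $|Y|\le1$ and $\E[Y\mid X]=\phi_{w_0}(X)$, where $w_0\in W$ has $r$ nonzero units. Let a bar denote clipping to $[-1,1]$, and take $L(y,t)=(y-\bar t)^2/4$, $\ell^\star=\ell(\cdot,w_0)$ and $\wref=0$. Then $Ph_w=\E(\bar\phi_w-\phi_{w_0})^2/4$ and $Ph_w^2\le4Ph_w$.

With $\theta=1/8$, Main Theorem~\ref{mt:analytic} gives $Ph_w\le2(P_nh_w+C_1\Delta_S(w))$ for a universal $C_1$. Let $\hat w$ be any parameter at which the penalized error $R_S+C_1\Delta_S$ is at most its value at $w_0$. The bound \eqref{eq:teacher} holds here for the same reason. Hence, with probability at least $1-\delta$,
\[
\E\bigl(\bar\phi_{\hat w}(X)-\phi_{w_0}(X)\bigr)^2\le\frac Cn\Bigl\{(H+rN)\log(2Bn)+(N+\log H)\|w_0\|^2+\log\frac2\delta\Bigr\}.
\]
This is a fast rate for a point estimator with noisy labels, and it can be small when $n\ll d$.

\section{Conclusion}

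The local RLCT of the training error certifies generalization without reference to a true parameter or to the training algorithm. For polynomial losses, the effective dimension is $D\lambda_S$ up to logarithmic factors in $D$. For analytic models, the $\lambda/n$ law survives at finite sample size with a logarithm and an explicit remainder. For networks of logarithmic depth, the threshold alone certifies nothing.

Our results concern the exact threshold, not its finite-temperature estimate. They are informative only at sufficiently singular solutions: a scalar-output interpolator whose Jacobian has rank $n$ has $\lambda_S=n/2$. It remains open to obtain such bounds for estimated thresholds, and to decide whether the factor $\log(2D)$ is needed.

\appendix

\section{Full Proof}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:codim}}

(a) Let $s=\codim_wZ(g)$, and assume $s\ge1$. On a general complex affine subspace $A\ni w$ of dimension $s$, the point $w$ is an isolated zero of $g$. It is also an isolated zero of $f=(f_1,\dots,f_s)$, where the $f_j$ are general linear combinations of the components of $g|_A$.

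By B\'ezout's theorem, this zero has multiplicity at most $D^s$. Hence (F3) gives $\lct_w(f)\ge s/D$. Since $\|f\|=O(\|g\|)$ on $A$, (F3) and (F1) yield
\[
s/D\le\lct_w(f)\le\lct_w(g|_A)\le\lct_w(g)\le2\lambda(\|g\|^2,w).
\]

(b) Let $K=F-F(w)$, and let $M>0$ bound the norm of its Hessian near $w$. For real $u$ close to $w$,
\[
0\le K\bigl(u-\nabla K(u)/M\bigr)\le K(u)-\frac{\|\nabla K(u)\|^2}{2M}.
\]
By (P1), $\lambda(\|\nabla F\|^2,w)\le\lambda(K,w)$. Now apply (a) to $\nabla F$. \qed

\subsection{Proof of Lemma~\ref{lem:cancel}}

Order the $r\times r$ minors of the matrix $(b_1,\dots,b_n)$ arbitrarily. Call a minor \emph{leading} if it is the first nonvanishing minor at some $u$. Evaluating the leading minors at these points gives a triangular matrix with nonzero diagonal, as in \cite{RBG}. They are therefore linearly independent polynomials of degree at most $rD$. Their number is at most $\binom{rD+s}s\le(2erD/s)^s$.

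Every $\xi$ that we must count has a witness $u$ at which some leading minor is nonzero. Fix that minor, with column set $I$ and matrix $M(u)$. Fix also the signs outside $I$, for which there are $2^{n-r}$ choices. The rows of the minor show that $t=\xi_I$ satisfies
\begin{equation}\label{eq:system}
M(u)t+c(u)=0,\qquad\det M(u)\ne0,
\end{equation}
where $c$ is a polynomial map of degree at most $D$. It remains to show that at most $(2erD/s)^s$ sign vectors $t$ arise in this way.

Let $\Sigma\subset\C^r$ be the closure of the image of $u\mapsto-M(u)^{-1}c(u)$. It is irreducible, of some dimension $j\le s$. If $j=0$, it is a point. Otherwise, restrict $u$ to a general affine $j$-plane, so that the map to $\Sigma$ is dominant and generically finite.

A general affine subspace $E\subset\C^r$ of codimension $j$ meets $\Sigma$ in $\deg\Sigma$ points, each with a finite nonempty preimage. These give isolated solutions $(u,t)\in\C^j\times E$ of the $r$ equations in \eqref{eq:system}. By (F4), $\deg\Sigma\le\binom rjD^j$.

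Finally, $j$ general linear combinations of the polynomials $t_i^2-1$ cut $\Sigma$ in a finite set containing $\Sigma\cap\{\pm1\}^r$. B\'ezout's theorem gives
\[
|\Sigma\cap\{\pm1\}^r|\le2^j\deg\Sigma\le(2D)^j\binom rj\le(2erD/s)^s,
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:sublevel}}

Let $\mathcal D=w+\mathcal K$ and $c=\lct_w(g)$. For $t\in\R$, let $\Omega_t=\{u\in\mathcal D:|g(u)|<e^{-t}\}$. Fix an integer $q\ge2$, and define
\[
G(t)=\inf\Bigl\{\int_{\Omega_t}|f|^{2/q}\,d\pi:\ f\text{ holomorphic on }\Omega_t,\ f(w)=1\Bigr\}.
\]

\emph{Step 1: the value at $t=0$.} We have $\Omega_0=\mathcal D$. Writing $b=w-\wref\in\R^d$,
\[
\int_{\mathcal D}|f|^{2/q}d\pi=e^{-\|b\|^2/\sigma^2}\int_{\mathcal K}|f(w+v)|^{2/q}e^{-2\re\langle v,b\rangle/\sigma^2}\,d\gamma_\sigma(v).
\]
The last integrand is psh in $v$ and equals $1$ at $v=0$. Its average over each circle $\{e^{i\vartheta}v\}$ is thus at least $1$. Both $\mathcal K$ and $\gamma_\sigma$ are invariant under these rotations, so $G(0)\ge\frac12e^{-\|b\|^2/\sigma^2}$.

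\emph{Step 2: the behavior at infinity.} We claim that $G(t)\ge c_0e^{-2ct}$ for $t\ge0$, with some $c_0>0$ independent of $t$. This is clear if $g\equiv0$. Otherwise, take the chart $\nu$ of (F2). For a small fixed $\tau$, it maps the polydisc
\[
\Pi_t=\{|y_1|<\tau e^{-t/a},\ |y_j|<\tau\ (j\ge2)\}
\]
into $\Omega_t$. The density of $\pi$ is bounded below on $\mathcal D$. So every admissible $f$ satisfies
\[
\int_{\Omega_t}|f|^{2/q}d\pi\ge c_1\int_{\Pi_t}|f\circ\nu|^{2/q}\prod_j|y_j|^{2k_j}\,dy\ge c_1\int_{\Pi_t}\prod_j|y_j|^{2k_j}\,dy=c_0e^{-2t(k_1+1)/a},
\]
where $c_0,c_1>0$ do not depend on $f$ or $t$. The second inequality is the sub-mean inequality on tori, together with $f(\nu(0))=1$. Since $(k_1+1)/a=c$, the claim follows.

\emph{Step 3: convexity.} The set $\{(\zeta,u)\in\C\times\mathcal D:\log|g(u)|+\re\zeta<0\}$ is a pseudoconvex domain containing $\C\times\{w\}$. Its fiber over $\zeta$ is $\Omega_{\re\zeta}$. By (F6), the function $\zeta\mapsto-\log G(\re\zeta)$ is subharmonic, so $-\log G$ is convex on $\R$.

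By Step 2, this convex function is at most $2ct+O(1)$ as $t\to\infty$. Its slope therefore never exceeds $2c$. This eliminates the unknown constant $c_0$:
\begin{equation}\label{eq:G}
G(t)\ge e^{-2ct}G(0)\ge\tfrac12e^{-2ct}e^{-\|b\|^2/\sigma^2}\qquad(t\ge0).
\end{equation}

\emph{Step 4: general weights.} We use Demailly's approximation argument \cite{Dem}. Normalize $\varphi(w)=0$. By (F7), there is a holomorphic $f_q$ on $\mathcal D$ with $f_q(w)=1$ and $\int_{\mathcal D}|f_q|^2e^{-q\varphi}d\pi\le A$, where $A$ does not depend on $q$. H\"older's inequality gives
\[
G(t)\le\int_{\Omega_t}|f_q|^{2/q}d\pi\le A^{1/q}\Bigl(\int_{\Omega_t}e^{q\varphi/(q-1)}d\pi\Bigr)^{1-1/q}.
\]
The last bound in \eqref{eq:G} does not depend on $q$. Let $q\to\infty$ and put $e^{-t}=\varepsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:compare}}

We use a generic quadratic growth argument, as in \cite{BDL}. Condition on the inputs, and put $\Phi(u)=a(\phi_u(X_i))_{i\le n}$. Up to a term independent of $u$, we have
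\[
nR_S(u)=F_y(u):=\sum_i\Psi(\phi_u(X_i))-\langle y,\Phi(u)\rangle,
\]
where $y\in\R^{nm}$ is the label vector.

Fix a closed ball $\mathcal B\subset W$ with rational center and radius. The function $V(y)=\min_{\mathcal B}F_y$ is concave and Lipschitz. By Alexandrov's theorem, it has a second-order expansion at almost every $y$. At such a $y$, there is $M>0$ with
\[
V(y+v)\ge V(y)+\langle\nabla V(y),v\rangle-M\|v\|^2\qquad\text{for all }v.
\]
If $w$ minimizes $F_y$ on $\mathcal B$, then $V(y+v)\le V(y)-\langle v,\Phi(w)\rangle$, so $\nabla V(y)=-\Phi(w)$. For $u\in\mathcal B$, the inequality $F_{y+v}(u)\ge V(y+v)$ now gives
\[
F_y(u)-F_y(w)\ge\sup_v\bigl\{\langle v,\Phi(u)-\Phi(w)\rangle-M\|v\|^2\bigr\}=\frac{\|\Phi(u)-\Phi(w)\|^2}{4M}.
\]
Since $y$ has a density, this holds almost surely for all of the countably many balls at once. Every local minimizer minimizes $F_y$ on some such ball containing it in its interior. The claim follows from (P1). \qed

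\section{Basic Properties Used in the Proofs}\label{app:facts}

\begin{itemize}
\item[(F1)] \emph{Real and complex thresholds} \cite{Sai}. If $g$ is real analytic near $w\in\R^d$ and $g(w)=0$, then $\lct_w(g)\le2\lambda(\|g\|^2,w)$. Indeed, on a resolution defined over $\R$, both sides are minima of the same ratios, and the right side uses only the divisors with real points over $w$.

\item[(F2)] \emph{Resolution of singularities} (see \cite{DK}). Let $g\not\equiv0$ be holomorphic near $w$, with $g(w)=0$. There is a holomorphic map $\nu$ from a polydisc around $0\in\C^d$, injective outside a null set, such that $\nu(0)=w$,
\[
\|g\circ\nu(y)\|=O(|y_1|^a),\qquad|\det\nu'(y)|\asymp\prod_j|y_j|^{k_j},\qquad\frac{k_1+1}a=\lct_w(g).
\]
It is a chart of a log resolution, centered on a divisor that computes the threshold.

\item[(F3)] \emph{Restriction and multiplicity.} For an affine subspace $A\ni w$, we have $\lct_w(g|_A)\le\lct_w(g)$ \cite{DK}. If a polynomial map $f:\C^s\to\C^s$ has an isolated zero at $w$, its multiplicity there is at least $(s/\lct_w(f))^s$ \cite{dFEM}.

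\item[(F4)] \emph{Bihomogeneous B\'ezout theorem} \cite{MS}. Consider $r$ polynomial equations on $\C^j\times\C^{r-j}$, of degree at most $D$ in the first group of variables and at most $1$ in the second. They have at most $\binom rjD^j$ isolated solutions.

\item[(F5)] \emph{Polynomial classes.} If $T\subset[-1,1]^n$ lies in the image of a polynomial map $\R^k\to\R^n$ of degree at most $D$, then
\[
\E_\xi\sup_{t\in T}|\langle\xi,t\rangle|\le C\sqrt{nk\log(2D)}.
\]
This combines the pseudo-dimension bound $Ck\log(2D)$ \cite{GJ} with the entropy bound for VC classes and Dudley's integral \cite{vdVW}. Also, $M$ polynomials of degree at most $D$ on $\C^s$ have at most $\binom{MD+s}s\le(MD+1)^s$ zero patterns \cite{RBG}.

\item[(F6)] \emph{Variation of Bergman kernels} (\cite{BP}; in this form, \cite[Theorem~1.4]{DWZZ}). Let $\mathcal U\subset\C\times\C^d$ be a pseudoconvex domain with fibers $\mathcal U_\zeta$, let $\chi$ be psh on $\mathcal U$, and let $q\ge1$ be an integer. Then
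\[
(\zeta,w)\mapsto-\log\inf\Bigl\{\int_{\mathcal U_\zeta}|f|^{2/q}e^{-\chi(\zeta,\cdot)}:\ f\text{ holomorphic on }\mathcal U_\zeta,\ f(w)=1\Bigr\}
\]
is psh on $\mathcal U$.

\item[(F7)] \emph{Extension from a point} \cite{OT}. For a bounded pseudoconvex domain $\mathcal D$, there is $A_{\mathcal D}<\infty$ with the following property. If $\chi$ is psh on $\mathcal D$ and $\chi(w)=0$, then some holomorphic $f$ satisfies $f(w)=1$ and $\int_{\mathcal D}|f|^2e^{-\chi}\le A_{\mathcal D}$.
\end{itemize}

\end{document}
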